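# Curvature Obstructs Approximate Differential Privacy: Geodesically Convex Learning in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we settle whether private geodesically convex learning admits guarantees that are independent of curvature. Without privacy, $n$ samples give excess risk $O(R/\sqrt n)$ on a ball of radius $R$ in any Hadamard manifold. We construct a four-dimensional Hadamard manifold, with sectional curvature in $[-1,0]$, on which no such guarantee survives $(\varepsilon,\delta)$-differential privacy (DP). For every $n$ and $\varepsilon$, there is a ball on which a private estimator of the Fréchet mean has essentially probability at most $n\delta$ of improving on the center. The dimension is the smallest possible, since every Hadamard manifold of dimension at most three admits the Euclidean private rate up to a logarithmic factor. As a consequence, we obtain a Hadamard manifold of infinite Nagata dimension.

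## 1 Introduction

Many learning problems with covariance matrices or hierarchical embeddings as parameters become convex when line segments are replaced by geodesics. Their natural setting is a Hadamard manifold, where Fréchet means are unique and first-order methods have global guarantees (Sturm, 2003; Zhang and Sra, 2016). On a ball of radius $R$ with curvature at least $-\kappa$, these guarantees typically deteriorate with $\zeta=1+R\sqrt\kappa$. Such a loss is unavoidable for query complexity (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2023; Criscitiello, 2026; Wu et al., 2026). Sample complexity, however, does not depend on $\zeta$.

When the samples describe individuals, the learner should also satisfy differential privacy (Dwork and Roth, 2014). In $\mathbb R^m$, the optimal excess risk for $1$-Lipschitz convex losses is of order $R\big(n^{-1/2}+\sqrt{m\log(1/\delta)}/(n\varepsilon)\big)$ (Bassily et al., 2019). Hence the sample size needed for a given relative accuracy is controlled by the dimension and the privacy parameters.

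### 1.1 Motivation

Private procedures on manifolds include the Riemannian Laplace mechanism (Reimherr et al., 2021), noisy Riemannian gradient methods (Han et al., 2024; Utpala et al., 2023), and inference under central and local privacy (Jiang et al., 2026; Chang et al., 2026). The risk bounds of these gradient methods for geodesically convex losses grow with $\zeta$. This raises a question that, to our knowledge, has remained open:

> Under approximate DP, can the sample complexity of geodesically convex learning be bounded in terms of the dimension, with no dependence on curvature?

The standard lower-bound arguments do not decide it:

1. *Packing* exploits volume growth, but for $\delta>0$ it gives no more than about $\log(1/\delta)/\varepsilon$ samples.
2. *Fingerprinting* requires a growing dimension.
3. *Hyperbolic space*, which supplies the query lower bounds above, admits a curvature-independent private learner (Section 4).

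### 1.2 Our contribution

We show that the answer is negative in every dimension $m\ge4$. On a single manifold of bounded curvature, and for any sample size, private learning becomes trivial on a sufficiently large ball (Theorem 1). This holds for mean estimation, even when all records are very close to one another.

The main step is geometric. We place almost cubic graphs with short edges in a ball of radius $R$, so that every slightly smaller ball meets the graph in a forest (Theorem 2). The graphs arise by repeatedly doubling a totally geodesic surface inside an expanding three-sphere. Each doubling reuses the same normal dimension, so the dimension stays fixed. We then turn a private estimator into an algorithm for the interior point problem, whose hardness is due to Bun et al. (2015). We give a direct Ramsey argument in the manner of Alon et al. (2019). Graphs of large girth are a known obstruction in coarse geometry (Willett, 2011). Our contribution is to realize such an obstruction in a Hadamard manifold of fixed dimension and to connect it to privacy.

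Finally, we combine known tools to show that no example exists in dimension at most three (Theorem 3).

### 1.3 Organization

Section 2 collects the geometric background. Section 3 states the lower bound and describes the construction. Section 4 treats low dimensions, and Section 5 discusses open questions. All proofs appear in Appendix A.

## 2 Preliminaries

### 2.1 Background and Notations

A Hadamard manifold $\mathcal M$ is a complete, simply connected Riemannian manifold with sectional curvature $\sec\le0$. We write $d$ for its distance and $B(o,R)$ for a closed ball. Convexity always means geodesic convexity.

We use the following standard facts (Sturm, 2003; Petersen, 2016). Every geodesic is minimizing. The distance to a closed convex set is convex, and the projection onto such a set is $1$-Lipschitz. The function $d(\cdot,z)^2/2$ is $1$-strongly convex. A distribution $P$ of bounded support has a unique Fréchet mean $\mu(P)=\arg\min_x\mathbb E_{z\sim P}\,d(x,z)^2$, which lies in every closed ball containing the support.

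### 2.2 Curvature Formulas

Part (a) below consists of the Riccati, Codazzi and Gauss equations (Petersen, 2016). Part (b) is the warped product formula of Bishop and O'Neill (1969), which is unchanged when $f$ also depends on $s$.

**Proposition 1.**

(a) *Consider a metric $dr^2+g_r$, and let $A=\frac12g_r^{-1}\partial_rg_r$. Every tangent plane has an orthonormal basis $\cos\theta\,\partial_r+\sin\theta\,e_1,\ e_2$, where $e_1,e_2$ are orthonormal and tangent to a level set. Its curvature is at most*
$$
-\cos^2\theta\,\langle(\partial_rA+A^2)e_2,e_2\rangle+4|\sin\theta\cos\theta|\,\|\nabla A\|_{g_r}+\sin^2\theta\,\big(\sec_{g_r}(e_1,e_2)-\det[\langle Ae_i,e_j\rangle]\big).
$$
*In particular, $dr^2+W(r)^2h$ has $\sec\le0$ if $\sec_h\le1$, $W'\ge1$ and $W''\ge0$.*

(b) *Let $(S,g)$ be a surface with Gauss curvature $K$. The curvature operator of $g+f(y,s)^2ds^2$ has as eigenvalues $K$ and the two eigenvalues of $-\nabla_y^2f/f$.*

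### 2.3 Nagata Dimension

**Definition 1.** A metric space has Nagata dimension at most $\nu$, with constant $c$, if for every $s>0$ it has a cover by sets of diameter at most $cs$ such that every set of diameter at most $s$ meets at most $\nu+1$ members.

**Proposition 2.** *Homogeneous Hadamard manifolds and those of pinched negative curvature have finite Nagata dimension (Lang and Schlichenmaier, 2005). Every three-dimensional Hadamard manifold has Nagata dimension three (Jørgensen and Lang, 2022).*

Taking a product with a Euclidean factor gives finiteness in dimensions one and two as well.

## 3 Main Results

### 3.1 Private Geodesically Convex Learning

**Definition 2.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\varepsilon\mathbb P(\mathcal A(D')\in E)+\delta$ for all measurable $E$ and all datasets $D,D'$ differing in one entry.

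Fix $o\in\mathcal M$. Let $\ell(\cdot,z)$ be convex and $1$-Lipschitz on $B(o,R)$ for every record $z$, and put $L_P(x)=\mathbb E_{z\sim P}\,\ell(x,z)$. The private minimax risk is
$$
\mathcal E(n,\varepsilon,\delta,R)=\sup_\ell\ \inf_{\mathcal A}\ \sup_P\Big(\mathbb E_{D\sim P^n}L_P(\mathcal A(D))-\min_{B(o,R)}L_P\Big),
$$
where $\mathcal A$ ranges over $(\varepsilon,\delta)$-DP algorithms with values in $B(o,R)$. The algorithm knows the manifold and has unlimited computation.

Returning $o$ shows that $\mathcal E\le R$. Without privacy, regularized empirical risk minimization achieves $O(R/\sqrt n)$ on every Hadamard manifold; see (3) in the appendix.

### 3.2 Impossibility in Dimension Four

**Theorem 1.** *For every $m\ge4$, there are an $m$-dimensional Hadamard manifold $\mathcal M$ with $-1\le\sec\le0$ and a point $o\in\mathcal M$ with the following property. Given $n\ge1$, $\varepsilon\ge0$ and $\eta\in(0,1)$, there is $R>0$ such that, for every $\delta\ge0$ and every $(\varepsilon,\delta)$-DP algorithm $\mathcal A:B(o,R)^n\to\mathcal M$, some distribution $P$ on $B(o,R)$ with support of diameter at most $\eta R$ satisfies*
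$$
\mathbb P_{D\sim P^n}\big(d(\mathcal A(D),\mu(P))\le(1-\eta)R\big)\le n\delta+\eta .
$$
*Moreover, for all $n,\varepsilon,\delta$,*
$$
\sup_{R>0}\ \mathcal E(n,\varepsilon,\delta,R)/R\ \ge\ 1-n\delta .
$$

Both constants in the first display are optimal. The point $o$ is always within distance $R$ of $\mu(P)$. If $n\delta\le1$, publishing a uniformly chosen record with probability $n\delta$ is $(0,\delta)$-DP, and that record is within $\eta R$ of $\mu(P)$. In the usual regime $\delta\ll1/n$, the data are therefore of essentially no use.

**Remark 1.** After rescaling distances by $1/R$, the lower bound holds on a unit ball with curvature in $[-R^2,0]$. Hence the sample complexity on unit balls of four-dimensional Hadamard manifolds is unbounded as the curvature bound is relaxed.

### 3.3 Building the Manifold from Expanding Metrics

A *pattern* $\Gamma$ is a finite nonempty set $V$ with three involutions $\sigma_1,\sigma_2,\sigma_3$. A *slot* is a pair $(v,i)$, and it is *free* if $\sigma_iv=v$. We regard $\Gamma$ as a graph with an edge $\{v,\sigma_iv\}$ labeled $i$ whenever $\sigma_iv\ne v$. Two parallel edges count as a cycle.

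**Definition 3.** A *$\xi$-configuration of radius $R$* consists of a pattern and points $X_v\in B(o,R)$, $v\in V$, such that:

- (C1) at most a fraction $\xi$ of the slots are free;
- (C2) $d(X_u,X_v)\le\xi R$ for adjacent $u,v$;
- (C3) for every $z\in\mathcal M$, the set $U(z)=\{v:d(z,X_v)\le(1-\xi)R\}$ induces a forest.

**Theorem 2.** *There is a four-dimensional Hadamard manifold with $-1\le\sec\le0$ and a base point $o$ that contains a $\xi$-configuration, of some radius, for every $\xi\in(0,1)$.*

We build this manifold by prescribing the metrics on its distance spheres. Let $\mathcal H$ be the set of smooth metrics on $\mathbb S^3$ with $\sec<1$.

**Definition 4.** For $h_0,h_1\in\mathcal H$, let $\operatorname{cost}(h_0,h_1)$ be the infimum of $\int_0^1\omega$ over smooth paths $h_\tau$ in $\mathcal H$ from $h_0$ to $h_1$ and continuous $\omega\ge0$ satisfying $\partial_\tau h_\tau\ge-2\omega(\tau)h_\tau$.

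Thus a nondecreasing path has zero cost. Paths can be reparametrized to be stationary near their endpoints, so the cost satisfies the triangle inequality.

Call a smooth metric on $\mathbb R^4$ *conical with link $h$* if $-1\le\sec\le0$ and it has the polar form $dr^2+g_r$, where $g_r=(r-r_*)^2h$ for a constant $r_*$ and all large $r$. Any smooth metric in polar form is complete, and $r$ is the distance to the origin.

**Lemma 3.1 (Changing the link).** *Let $G$ be conical with link $h_0\in\mathcal H$, and let $\operatorname{cost}(h_0,h_1)<1/2$. For every $R$, there is a conical metric that agrees with $G$ on $\{r\le R\}$ and has link $c^2h_1$ for some $c\in[1,3]$.*

It remains to reach, at small cost, a link containing a suitable surface. We begin with a thin pair of pants, whose three boundary circles we call *cuffs*.

**Lemma 3.2 (Initial surface).** *For $h_0\in\mathcal H$ and $w\in(0,1/10)$, there is $h\in\mathcal H$ with $\operatorname{cost}(h_0,h)=0$ that contains an embedded totally geodesic sphere. This sphere is the union of a pair of pants $\Pi$ and three discs, and:*

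- *(P1) $\Pi$ has $K\le0$, and the cuffs have disjoint flat product collars, of width $w/2$ inside $\Pi$ and $10$ outside;*
- *(P2) some point $x\in\Pi$ is within distance $2w$ of each cuff in $\Pi$;*
- *(P3) every arc in $\Pi$ of length at most $10$ with both ends on one cuff is homotopic into that cuff with its ends fixed.*

The next lemma enlarges the topology of the surface without lengthening it.

**Lemma 3.3 (Doubling).** *Let $h\in\mathcal H$, and let $S$ be a closed embedded totally geodesic surface in $(\mathbb S^3,h)$. Let $S_+\subset S$ be a compact subsurface whose boundary has a flat product collar. Suppose that $t=\operatorname{dist}(\cdot,\partial S_+)$ is smooth with $\nabla^2t\ge0$ on $\{0<t<5\}\subset S_+$. Then there are metrics $h'\in\mathcal H$, with $\operatorname{cost}(h,h')$ arbitrarily small, that contain an embedded totally geodesic isometric copy of the double of $S_+$.*

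We apply Lemma 3.3 many times, each time along a well-separated family of cuffs. The gluing pattern of the resulting pairs of pants is the pattern in Theorem 2.

### 3.4 From Configurations to Privacy

Place the records along a random non-backtracking walk. By (C3), an accurate output determines a rooted tree containing the walk. The algorithm cannot predict the walk beyond the records, so the projection of the root onto the walk must fall essentially between the first and last record. A private algorithm cannot find such a point.

**Lemma 3.4.** *For all $q\ge1$, $\varepsilon\ge0$ and $\eta\in(0,1)$, there is $\xi>0$ with the following property. If $\mathcal M$ contains a $\xi$-configuration of radius $R$ and $\mathcal A:B(o,R)^q\to\mathcal M$ is $(\varepsilon,\delta)$-DP, then some $D=(x_1,\dots,x_q)$ of diameter at most $\eta R$ satisfies*
$$
\mathbb P\big(d(\mathcal A(D),x_1)\le(1-\eta)R\big)\le q\delta+\eta .
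$$

## 4 Application to Low Dimensions and Nagata Dimension

The obstruction disappears when the manifold has good covers. We combine a variant of the choosing mechanism of Beimel et al. (2013) with the localization method of Feldman et al. (2020).

**Lemma 4.1.** *Let $\mathcal M$ be a Hadamard manifold of finite Nagata dimension. For $\Delta>0$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$, there is a randomized map $\mathcal K_\Delta:B(o,R)\to B(o,R)$ that satisfies the $(\varepsilon,\delta)$-DP inequality for all inputs at distance at most $\Delta$, and such that always*
$$
d(\mathcal K_\Delta(x),x)\le C_{\mathcal M}\,\Delta\log(1/\delta)/\varepsilon .
$$
*Here $C_{\mathcal M}$ depends only on $\nu$ and $c$ in Definition 1.*

**Algorithm 1 (Private localization).** Given $n\ge2$ records and $\lambda>0$, set $x_0=o$ and $J=\lfloor\log_2n\rfloor$. For $i=1,\dots,J$:

1. Take a fresh batch $D_i$ of $n_i=\lfloor2^{-i}n\rfloor$ records, and set $\lambda_i=4^{-i}\lambda$.
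2. Let $\hat x_i$ minimize $\sum_{z\in D_i}\ell(x,z)+d(x,x_{i-1})^2/(2\lambda_i)$ over $B(o,R)$.
3. Set $x_i=\mathcal K_{2\lambda_i}(\hat x_i)$.

Return $x_J$.

**Theorem 3.** *Under the assumptions of Lemma 4.1, and in particular on every Hadamard manifold of dimension at most three, for all $n$ and $R$,*
$$
\mathcal E(n,\varepsilon,\delta,R)\le C'_{\mathcal M}\,R\Big(\frac1{\sqrt n}+\frac{\log(1/\delta)}{n\varepsilon}\Big).
$$
*The constant depends only on $\nu$ and $c$, so it is invariant under rescaling of the metric.*

Take $\varepsilon=1$, $\delta=n^{-2}$ and $n\to\infty$. Comparing Theorems 1 and 3 gives the following result, for which we know of no earlier example.

**Corollary 1.** *There is a four-dimensional Hadamard manifold with $-1\le\sec\le0$ and infinite Nagata dimension. Theorem 1 fails for $m\le3$.*

## 5 Discussions and Future Works

### 5.1 The Rate of Dependence on Curvature

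Theorem 1 shows that the sample complexity is unbounded in $\zeta$, but it gives no explicit rate. The proof uses Ramsey numbers and many successive changes of scale, so the growth it provides is very slow. The correct order remains to be determined.

### 5.2 Characterizing Private Learnability

Finite Nagata dimension is sufficient for a guarantee that is uniform in the radius. We do not know whether it is necessary. Our construction also leaves open the case of manifolds with a cocompact isometry group.

## Appendix A: Supplemental material

### A.1 Proof of Lemma 3.1

We vary the metric slowly in the radial direction, a device familiar from Farrell and Jones (1989). Shift $r$ so that $r_*=0$. It suffices to modify the cone $dr^2+r^2h_0$ on $\{r\ge1/2\}$ into a metric of bounded nonpositive curvature with the required form at infinity. Indeed, a large dilation preserves the cone, moves the modification beyond any prescribed radius, and makes its curvature at least $-1$.

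Take a path $h_\tau$ that is stationary near its endpoints and has $\int\omega<1/2$. Choose a smooth $\lambda$ with $\lambda(0)=0$, $\lambda(1)=\log2$ and $\lambda'>\omega$. Put $H_\tau=e^{2\lambda(\tau)}h_\tau$ and $E_\tau=\frac12H_\tau^{-1}\partial_\tau H_\tau$. By compactness, there is $b>0$ with $E_\tau\ge bI$ and $\sec_{H_\tau}\le1-b$.

For small $a>0$, set $g_r=r^2H_{a\log r}$ on $1\le r\le e^{1/a}$. Then $A=(I+aE)/r$, and uniformly
$$
r^2(\partial_rA+A^2)=aE+O(a^2),\qquad r^2\|\nabla A\|_{g_r}=O(a),\qquad r^2\det[\langle Ae_i,e_j\rangle]\ge1 .
$$
Proposition 1(a) gives, for sufficiently small $a$,
$$
r^2\sec\le-\tfrac12ab\cos^2\theta+O(a)|\sin\theta\cos\theta|-b\sin^2\theta<0 .
$$

Near the two ends, the metric is $dr^2+W^2h_0$ or $dr^2+W^2h_1$ with $W=re^{\lambda(a\log r)}$. For small $a$ we have $1<W'<3$ and $W''>0$. At $r=1$, join $W$ to the function $r$ and smooth the convex corner, preserving convexity. At the other end, cut $W''$ off smoothly to zero and continue $W$ linearly, with slope $c\in[1,3]$. Proposition 1(a) shows that the curvature stays nonpositive. It is bounded because it is $O(r^{-2})$ at infinity. ∎

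### A.2 Proof of Lemma 3.2

*Step 1: the surface.* Take the graph with two vertices joined by three edges of length one. Along each of its three cycles, attach a flat cylinder of height one, closed off by a smooth cap. The result is a sphere, smooth except at two cone points of angle $3\pi$. Near each of them, the metric is $|z|\,|dz|^2$ in a complex coordinate.

Fix a smooth nondecreasing function $p$ with $p=1$ on $[0,1/2]$, $p(y)=y$ for $y\ge2$, and $\log p$ convex in $\log y$. For small $\rho$, define $g_\rho$ by replacing the factor $|z|$ by $\rho\,p(|z|/\rho)$. The logarithm of this factor is subharmonic, so $K\le0$ near the vertices.

Fix a small $\rho_0$ and let $\hat g=g_{\rho_0}$. For $\rho\le\rho_0$ we can write
$$
(2\rho_0/\rho)\,g_\rho=e^{2u}\hat g\qquad\text{with } u\ge0 .
$$
For $\tau\in[0,1]$, the metric $e^{2\tau u}\hat g$ has $K\le0$ on the discs $|z|\le2\rho_0$, because convex combinations of subharmonic functions are subharmonic. Elsewhere $u$ is constant. Hence its curvature is everywhere at most $\max K_{\hat g}$.

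*Step 2: the path.* Choose any metric $\hat h$ on $\mathbb S^3$ containing the product $(\mathbb S^2,\hat g)\times[-1,1]$. Scale $h_0$ up to $B_0^2h_0$, and then follow the path
$$
B_0^2e^{2C\tau}\big((1-\tau)h_0+\tau\hat h\big).
$$
This path is nondecreasing for large $C$ and lies in $\mathcal H$ for large $B_0$. It ends at $B^2\hat h$, where $B$ is independent of $\rho$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to one near zero. The nondecreasing path $B^2\hat g+(1+\tau\chi(s))^2ds^2$ lengthens the product region. We may therefore assume that it contains $(\mathbb S^2,B^2\hat g)\times[-\Lambda,\Lambda]$, with $\Lambda$ as large as we wish. Now follow the nondecreasing path
$$
B^2e^{2\tau\chi(s/\Lambda)u}\hat g+ds^2,\qquad 0\le\tau\le1 .
$$
As $\Lambda\to\infty$, its $2$-jets approach uniformly those of the products $B^2e^{2\theta u}\hat g+ds^2$, $\theta\in[0,1]$. These have $\sec<1$ by Step 1, so the path lies in $\mathcal H$ for large $\Lambda$. At its end, the slice $s=0$ is totally geodesic with metric $L^2g_\rho$, where $L^2=2\rho_0B^2/\rho$.

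*Step 3: the pair of pants.* As $\rho\to0$, we have $L\to\infty$. The smoothed discs have radius $O(L\rho^{3/2})=O(\rho)$, measured before or after smoothing. Choose $\rho$ so that $L\ge100$ and these radii are less than $w/2$.

Let $\Pi$ be the part of the surface at height at most $w$ in the three cylinders. Then (P1) holds, and (P2) holds with $x$ a vertex. For (P3), fix a cuff. Cut $\Pi$ across the midpoint of the edge that does not belong to the corresponding cycle. This leaves an annulus with the given cuff as a boundary component. The cut is at distance at least $L/2-w>10$ from that cuff, so the arc stays in the annulus. ∎

### A.3 Proof of Lemma 3.3

*Step 1: a product neighborhood.* We use the logarithmic cutoff behind Gromov's local flexibility lemma; see Bär and Hanke (2022). A closed surface in $\mathbb S^3$ is two-sided. In Fermi coordinates $h=ds^2+g_s$, and $g_s=g+O(s^2)$ because $(S,g)$ is totally geodesic.

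For small $\alpha>0$, choose a cutoff $\rho(s)\in[0,1]$ that equals one near zero, is supported in $|s|\le\alpha$, and satisfies $|s\rho'|+|s^2\rho''|\le\alpha$. A slowly varying function of $\log|s|$ has these properties. Consider the path $h+\tau\rho(s)(g-g_s)$, $\tau\in[0,1]$.

In fixed charts, its $2$-jet at $(y,s)$ is within $O(\alpha)$ of the $2$-jet at $(y,0)$ of $(1-\theta)h+\theta(g+ds^2)$, where $\theta=\tau\rho(s)$ is treated as a constant. The metrics $h$ and $g+ds^2$ have the same $1$-jet along $S$, so the curvature of this combination is affine in $\theta$ there. Both have $\sec<1$. By compactness, the path lies in $\mathcal H$ for small $\alpha$, and its cost is $O(\alpha^2)$. We may thus assume that $h=g+ds^2$ on $S\times(-s_0,s_0)$.

*Step 2: stretching the normal direction.* Choose a smooth nondecreasing $\varphi$ with $\varphi(t)=t$ on $[0,1]$, $\varphi$ constant on $[4,\infty)$, and $\varphi''\ge-1/2$. Then $\varphi''\ge-\varphi/2$. Put $\psi=\varphi(t)$ on $S_+$ and $\psi=0$ on the rest of $S$. In the interior of $S_+$,
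$$
\nabla^2\psi=\varphi''\,dt^2+\varphi'\,\nabla^2t\ge-\tfrac12\psi\,g. \tag{1}
$$

Let $\Phi$ be smooth and convex, with $\Phi=1$ on $[0,1/2]$ and $\Phi(y)=y$ for $y\ge2$. The function $\Phi(y)-y\Phi'(y)$ is nonincreasing and eventually zero, so $0\le y\Phi'(y)\le\Phi(y)$. Let $\chi(s)\ge0$ be supported in $(-s_0,s_0)$ and equal to one on $[-s_0/2,s_0/2]$. For $\tau\ge0$, set
$$
h_\tau=g+f_\tau^2\,ds^2,\qquad f_\tau=\Phi(\tau\chi\psi),
$$
and keep $h$ unchanged outside the product neighborhood.

These metrics are smooth because $\Phi$ is constant near zero, and they are nondecreasing in $\tau$. By (1), the Hessian of $f_\tau$ along $S$ is at least $-\frac12f_\tau g$. Proposition 1(b) therefore gives $h_\tau\in\mathcal H$.

On $\{\psi\ge2/\tau,\ |s|\le s_0/2\}$, we have $h_\tau=g+\psi^2d\theta^2$ with $\theta=\tau s$. Consequently, any relatively compact open subset of the model
$$
Y=\big(\operatorname{int}S_+\times\mathbb R,\ g+\psi^2d\theta^2\big)
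$$
embeds isometrically in $(\mathbb S^3,h_\tau)$ for large $\tau$. The model has $\sec<1$ and does not depend on $\tau$. It now suffices to find the double of $S_+$ in $Y$ after a compactly supported, arbitrarily $C^2$-small change of metric. The linear path to such a change stays in $\mathcal H$ and has arbitrarily small cost.

*Step 3: joining two slices.* The slices $\theta=0$ and $\theta=\pi$ are totally geodesic in $Y$. Let $\partial S_+\times[0,w_0)$ be a flat collar, with $w_0\le1$. Over this collar and for $-\pi/2<\theta<3\pi/2$, put $a=t\cos\theta$ and $b=t\sin\theta$. The metric becomes $g_{\partial S_+}+da^2+db^2$.

Choose cutoffs $\beta(a),\gamma(b)\in[0,1]$. Here $\beta=1$ for $|a|\le w_0/4$ and $\beta=0$ for $|a|\ge w_0/2$, while $\gamma=1$ for $|b|\le w_0/8$ and $\gamma=0$ for $|b|\ge w_0/4$. For $0<\alpha<w_0/8$, add to the metric the tensor
$$
\gamma(b)\big[(db-\alpha\beta'(a)\,da)^2-db^2\big].
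$$
It is supported in the fixed compact set $\{w_0/4\le|a|\le w_0/2,\ |b|\le w_0/4\}$, and it is $O(\alpha)$ in $C^2$.

Let $S'$ consist of the two slices outside the collar, together with the graph $b=\alpha\beta(a)$ over the collar. This graph avoids $t=0$, so $S'$ is a closed embedded surface in $Y$. Near the graph, the new metric is $g_{\partial S_+}+da^2+d\tilde b^2$ with $\tilde b=b-\alpha\beta(a)$, and $S'=\{\tilde b=0\}$. Hence $S'$ is totally geodesic and isometric to the double of $S_+$. ∎

### A.4 Proof of Theorem 2

Fix $\xi\in(0,1)$ and a conical metric with link $h_0\in\mathcal H$. We first create a $\xi$-configuration while keeping the metric unchanged on a prescribed ball. Put $w=\xi/24$ and $k=\lceil20/w\rceil$, and take $\Pi$ from Lemma 3.2.

*Step 1: the pattern.* Call a set $Z$ of free slots *separated* if the vertices of any two distinct members have graph distance greater than $k$. Define $\Gamma_Z$ by taking two copies of $\Gamma$ and, for each $(v,i)\in Z$, letting $\sigma_i$ exchange the two copies of $v$.

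If $\Gamma$ is connected with girth greater than $k$ and $Z$ is nonempty and separated, then $\Gamma_Z$ is also connected with girth greater than $k$. Indeed, any cycle using a new edge contains a path in one copy between two distinct members of $Z$.

Start with one vertex and three free slots, and repeatedly double along a maximal separated set. At most $3^{k+2}$ slots lie within distance $k$ of a vertex. By maximality, $Z$ contains at least a fraction $3^{-k-2}$ of the free slots. Each doubling thus multiplies the proportion of free slots by at most $1-3^{-k-2}$. We stop as soon as (C1) holds.

*Step 2: the surface.* For a pattern $\Gamma$, take a copy $\Pi_v$ of $\Pi$ for each vertex. For each edge labeled $i$, glue the $i$th cuffs of its endpoints by the identity. At each free slot, attach the corresponding disc from Lemma 3.2. By (P1), this gives a smooth closed surface $S(\Gamma)$. If $S_+$ is obtained by removing the open discs at the slots in $Z$, then the double of $S_+$ is $S(\Gamma_Z)$.

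We check the hypothesis of Lemma 3.3. Replace all the discs by half-infinite flat cylinders, obtaining a complete surface $\Sigma$ with $K\le0$. This does not affect the region $\{t<5\}$. In the universal cover $\widetilde\Sigma$, the cuffs lift to disjoint complete geodesics, which we call *lines*. They divide $\widetilde\Sigma$ into lifted pairs of pants and half-planes, arranged as a tree. A geodesic that crosses a line never returns to it.

Suppose that two distinct lines over cuffs in $Z$ are joined by a geodesic segment of length at most $10$. This segment enters no half-plane, so it passes through lifts of $\Pi_{v_1},\dots,\Pi_{v_j}$. It enters and leaves each lift through distinct lines, which have different labels by (P3). Each passage has length at least $w$ by (P1). Thus $v_1,\dots,v_j$ is a non-backtracking walk with $j\le10/w<k$.

The initial and final slots belong to $Z$. They are distinct, because their labels differ if $j=1$, and the girth forces $v_1\ne v_j$ if $j>1$. This contradicts separation.

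Hence, on $\{0<t<5\}$, the function $t$ lifts locally to the distance from a single line, which is smooth and convex. Lemma 3.3 therefore applies at every doubling in Step 1. Choose the finitely many costs to have sum less than $1/2$. By Lemma 3.1, we obtain a conical metric with link $c^2h$, $c\in[1,3]$, such that $(\mathbb S^3,h)$ contains the final surface $S(\Gamma)$ totally geodesically.

*Step 3: the points.* Let $x_v\in\Pi_v$ be the copy of the point in (P2). For large $R$, set $X_v=(R,x_v)$ in polar coordinates, and put $\varrho=R-r_*$. Then $\varrho/R\to1$ as $R\to\infty$. Adjacent points $x_u,x_v$ are joined through their common cuff by a path of $h$-length at most $4w$. Hence $d(X_u,X_v)\le12w\varrho\le\xi R$, which is (C2).

Consider any cycle of $\Gamma$. Traverse it repeatedly and lift these short paths to $\widetilde\Sigma$, obtaining points $\tilde x_0,\tilde x_1,\dots$. Consecutive edges have different labels, so the lifted pairs of pants form a non-backtracking path in the tree. It follows that $\operatorname{dist}(\tilde x_0,\tilde x_j)\ge(j-1)w$. Since each step has length at most $4w$, some $j$ satisfies
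$$
\alpha:=c\cdot\operatorname{dist}(\tilde x_0,\tilde x_j)\in[\pi-24w,\ \pi-12w].
$$

The segment from $\tilde x_0$ to $\tilde x_j$ enters no half-plane. It therefore projects to a geodesic of $S(\Gamma)$, and hence of the link, where it has length $\alpha$. In the conical region, the cone over it is a totally geodesic immersed flat sector of angle $\alpha$.

The chord joining the two boundary points at cone radius $\varrho$ stays at cone radius between $\varrho\sin(6w)$ and $\varrho$. For large $R$, independently of the cycle, this chord lies in the conical region. It is then a geodesic of a Hadamard manifold and so is minimizing. Thus the cycle has vertices $u,v$ with
$$
d(X_u,X_v)=2\varrho\sin(\alpha/2)\ge2\varrho\cos(\xi/2)>2(1-\xi)R .
$$
No ball of radius $(1-\xi)R$ contains both points, which proves (C3).

*Step 4: a single manifold.* Start from a rotationally symmetric metric whose warping function is convex, equals $r$ near zero, and has slope $2$ at infinity. After a dilation it is conical, and its link is the round sphere of radius $2$.

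Apply Steps 1–3 successively with $\xi=1/2,1/3,\dots$. Each time, keep the metric unchanged on $\{r\le R+1\}$, where $R$ is the previous radius, and choose the new radius larger than $R+1$. The metrics stabilize on compact sets to a complete metric on $\mathbb R^4$ with $-1\le\sec\le0$. The paths and chords of Step 3 lie in $\{r\le R\}$, so they persist, and the chords remain minimizing. Finally, a $\xi$-configuration is also a $\xi'$-configuration for every $\xi'\in[\xi,1)$. ∎

### A.5 Proof of Lemma 3.4

Choose $\theta>0$ and an integer $b\ge1$ with $q(e^\varepsilon+1)\theta+2^{1-b}\le\eta/2$. By Ramsey's theorem, there is a multiple $N$ of $b$ such that every coloring of the $(q+1)$-subsets of $\{b,2b,\dots,N\}$ with $(\lfloor1/\theta\rfloor+1)^{q+1}$ colors has a homogeneous set of size $4q$. Put $\xi=\eta/(4N)$.

*The random walk.* Choose $v_0\in V$ uniformly. Independently, choose labels $i_1,\dots,i_N\in\{1,2,3\}$ uniformly subject to $i_j\ne i_{j+1}$, and set $v_j=\sigma_{i_j}v_{j-1}$. Given the labels, each $v_j$ is uniform. Hence the labeled walk has the same law as its reversal. By (C1), it uses a free slot with probability at most $N\xi$.

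For $t=\{t_1<\dots<t_q\}$, let $D_t=(X_{v_{t_1}},\dots,X_{v_{t_q}})$ and $z=\mathcal A(D_t)$. By (C2), $D_t$ has diameter at most $\eta R$. Fix an ordering of $V$, and root each component of the forest $U(z)$ at its least vertex.

Suppose that the walk uses no free slot and lies in $U(z)$. It is then a simple path in one component, and we let $T_t$ be the index of its vertex closest to the root in that tree. Otherwise we put $T_t=\bot$, and regard all order comparisons with $\bot$ as false.

Given the walk, $T_t$ is a function of $z$ that does not depend on $t$. Therefore $T_t$ and $T_{t'}$ satisfy the $(\varepsilon,\delta)$-DP inequality whenever the ordered tuples $t,t'$ differ in one entry.

*Values outside the records.* Condition on $v_0$, the labels up to time $t_q$, and $z$. These determine the tree path, if any, from $v_{t_q}$ to its root. The event $T_t\ge t_q+b$ requires the next $b$ steps of the walk to follow this path. Each subsequent label is still uniform between two choices. Applying the same argument to the reversed walk, we obtain
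$$
\mathbb P(T_t\ge t_q+b)\le2^{-b},\qquad\mathbb P(T_t\le t_1-b)\le2^{-b}. \tag{2}
$$

*Values between the records.* Color $J=\{j_1<\dots<j_{q+1}\}$ by the vector with entries
$$
\big\lfloor\mathbb P(T_{J\setminus\{j_l\}}\ge j_l)/\theta\big\rfloor,\qquad l=1,\dots,q+1 .
$$
Let $H=\{m_1<\dots<m_{4q}\}$ be homogeneous. If $t\subset H$, and $a<a'$ are elements of $H$ such that $[a,a']$ contains no element of $t$, then homogeneity gives $\mathbb P(a\le T_t<a')\le\theta$.

Now take $t_l=m_{4l-2}$. For $l<q$, the interval $[m_{4l-1},m_{4l+1})$ has probability at most $\theta$ under $T_t$. For $l\le q$, let $t'$ be obtained by replacing $t_l$ with $m_{4l}$. The interval $[m_{4l-3},m_{4l-1})$ has probability at most $\theta$ under $T_{t'}$, and hence at most $e^\varepsilon\theta+\delta$ under $T_t$. These intervals cover $[m_1,m_{4q-1})$, and (2) covers all remaining indices. Therefore
$$
\mathbb P(T_t\ne\bot)\le q\delta+q(e^\varepsilon+1)\theta+2^{1-b}\le q\delta+\eta/2 .
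$$

*Conclusion.* If $d(z,X_{v_{t_1}})\le(1-\eta)R$, then every $X_{v_j}$ is within $(1-\eta+N\xi)R\le(1-\xi)R$ of $z$. In that case either $T_t\ne\bot$ or the walk uses a free slot. The event thus has probability at most $q\delta+\eta$. Some realization of the walk satisfies the same bound, and its dataset is the required $D$. ∎

### A.6 Proof of Theorem 1

Let $\mathcal M$ be the product of the manifold in Theorem 2 with $\mathbb R^{m-4}$. The configurations persist because projection onto the first factor is $1$-Lipschitz. Fix an integer $q\ge2n^2/\eta$. Take $\xi$ from Lemma 3.4 with parameters $(q,\varepsilon,\eta/2)$, and let $R$ be the radius of a $\xi$-configuration.

Given $\mathcal A$, let $\mathcal A'$ take $q$ records, sample $n$ of them in order without replacement, and run $\mathcal A$. Conditioning on whether the changed record is sampled shows that $\mathcal A'$ is $(\varepsilon,n\delta/q)$-DP. Lemma 3.4 gives a dataset $D=(x_1,\dots,x_q)$ of diameter at most $\eta R/2$ with
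$$
\mathbb P\big(d(\mathcal A'(D),x_1)\le(1-\eta/2)R\big)\le n\delta+\eta/2 .
$$
Let $P$ be its empirical distribution. Then $d(\mu(P),x_1)\le\eta R/2$. Sampling with and without replacement differ by at most $n^2/q\le\eta/2$ in total variation. The first assertion follows.

For the second, assume $n\delta<1$, take $\eta$ small, and use the loss $\ell(x,z)=d(x,z)$. We have $L_P(x)\ge d(x,\mu(P))-\eta R$ and $L_P(\mu(P))\le\eta R$. The excess risk is nonnegative, and it is at least $(1-3\eta)R$ with probability at least $1-n\delta-\eta$. Let $\eta\to0$. ∎

### A.7 Proofs of Lemma 4.1 and Theorem 3

*Proof of Lemma 4.1.* Take the cover in Definition 1 at scale $s=(4\Delta/\varepsilon)\log(1+3(\nu+1)/\delta)$. Give each member $U$ the weight
$$
W_U(x)=\exp\Big(\frac{\varepsilon}{2\Delta}\big(s/2-d(x,U)\big)_+\Big)-1 .
$$
At most $\nu+1$ weights are positive. Their sum $W(x)$ is at least $3(\nu+1)/\delta$, since some member contains $x$. Select $U$ with probability $W_U(x)/W(x)$, and output the projection onto $B(o,R)$ of a fixed point of $U$. The error is at most $(c+1)s$.

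Let $d(x,x')\le\Delta$. For any collection $E$ of members, the total weights satisfy $W_E(x)\le e^{\varepsilon/2}W_E(x')+\nu+1$, and likewise with $x$ and $x'$ exchanged. Hence
$$
\frac{W_E(x)}{W(x)}\le e^{\varepsilon/2}\Big(e^{\varepsilon/2}+\frac\delta3\Big)\frac{W_E(x')}{W(x')}+\frac\delta3\le e^\varepsilon\frac{W_E(x')}{W(x')}+\delta .\qquad∎
$$

*Proof of Theorem 3.* The case $n=1$ follows from $\mathcal E\le R$. For $n\ge2$, use Algorithm 1. The objective in round $i$ is $1/\lambda_i$-strongly convex. Replacing a record changes it by a $2$-Lipschitz function, and so moves $\hat x_i$ by at most $2\lambda_i$. Each record enters at most one round, so the algorithm is $(\varepsilon,\delta)$-DP.

The same bound shows that the expected generalization gap is at most $2\lambda_i$ (Bousquet and Elisseeff, 2002). For any $y\in B(o,R)$ independent of $D_i$, the optimality of $\hat x_i$ then gives
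$$
\mathbb E\big[L_P(\hat x_i)-L_P(y)\big]\le2\lambda_i+\frac{\mathbb E\,d(y,x_{i-1})^2}{2\lambda_in_i}. \tag{3}
$$

By Lemma 4.1, $d(x_i,\hat x_i)\le Q\lambda_i$ with $Q=\max\{1,2C_{\mathcal M}\log(1/\delta)/\varepsilon\}$. Apply (3) with $y$ a minimizer of $L_P$ for $i=1$, and with $y=\hat x_{i-1}$ for $i>1$. Sum over $i$, using $n_i\ge2^{-i-1}n$, and add the final error $Q\lambda_J$. The excess risk is
$$
O\Big(\frac{R^2}{\lambda n}+\lambda+\frac{Q^2\lambda}{n}\Big).
$$
The choice $\lambda=R/\sqrt{n+Q^2}$ completes the proof. ∎
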